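# Correlated equilibrium implementation: The cost in messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Banerjee, Chen and Sun (2025) show that, with lotteries, transfers and finitely many states, every Maskin-monotonic social choice function (SCF) is implementable in correlated equilibrium by a finite mechanism. We study how small that mechanism can be. For $I\ge4$ agents and any $n\ge2$, we construct an SCF that is the outcome of the unique Nash equilibrium of a mechanism with $n$ messages per agent, but whose exact implementation in correlated equilibrium requires $n^{(I-3)/2}/\sqrt2$ messages for all agents but one. For $I\ge7$ and $n\ge2I^2\log_2n$, a second construction requires $n^{I-6}/16$ messages for some agent, even if the desired alternative need only be chosen with probability above $1/2$ and transfers are unrestricted. Conversely, $3n^{I+1}$ messages per agent suffice whenever $n$ suffice for Nash implementation. In the worst case, therefore, passing from Nash to correlated equilibrium multiplies the length of a message by a factor of order $I$.

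## 1 Introduction

A designer who expects agents to learn by trial and error has reason to prefer correlated equilibrium to Nash equilibrium, since regret matching approaches the set of correlated equilibria in every finite game [Hart and Mas-Colell 2000]. Banerjee, Chen and Sun [2025], henceforth BCS, show that this choice does not reduce the set of attainable objectives. With lotteries and transfers, the monotonicity condition of Maskin [1999] characterizes implementation under both concepts.

Their mechanism asks each agent for two reports of the entire state. Its size matters because a regret-matching agent keeps track of every message available to him, and BCS conjecture, when comparing mechanisms, that a larger message space slows convergence. It is natural to hope that an objective with a small Nash mechanism also has a small mechanism for correlated equilibrium.

This paper shows that it need not. Suppose that $I$ agents can Nash implement an SCF with $n$ messages each. The worst-case number of messages needed for correlated equilibrium is bounded as follows.

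| | Messages per agent | Range | Implementation |
|---|---|---|---|
| Theorem 1 | at least $n^{(I-3)/2}/\sqrt2$, for all but one agent | $I\ge4$, $n\ge2$ | exact |
| Theorem 2 | at least $n^{I-6}/16$, for some agent | $I\ge7$, $n\ge2I^2\log_2n$, $n\ge2$ | correct with probability above $1/2$ |
| Theorem 3 | at most $3n^{I+1}$ | $I\ge2$, $n\ge2$ | exact |

In both lower bounds, the Nash mechanism uses neither lotteries nor transfers. At every state it has exactly one Nash equilibrium, and that equilibrium is strict. The bounds apply to every finite mechanism with lotteries and transfers.

Thus one bit per agent may have to be replaced by about $I/2$ bits. For large $n$ the upper and lower bounds agree up to an additive constant in the exponent: a single agent's message must be about as long as a whole message profile of the Nash mechanism.

## 2 Lower Bounds and Proofs

### 2.1 Environment

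We use the model of BCS. There are agents $1,\dots,I$, a finite set of states $\Theta$, and a set of alternatives $A$. An outcome is a pair $x=(\ell,t)\in X=\Delta(A)\times\mathbb R^I$. Agent $i$'s utility is $u_i(x,\theta)=v_i(\ell,\theta)+t_i$, where $v_i(\cdot,\theta)$ is a bounded expected utility function. The agents know the state and the designer does not. An SCF is a map $f:\Theta\to X$.

### 2.2 Implementation

A mechanism consists of finite message sets $M_i$, an outcome function $g:M\to X$ on $M=\prod_iM_i$, and transfers $\tau_i:M\to\mathbb R$. Its **size** is $\max_i|M_i|$. Payoffs are $U_i(m,\theta)=u_i(g(m),\theta)+\tau_i(m)$. For $\sigma\in\Delta(M)$, define the regret

$$R_\theta(\sigma;i,m_i,m_i')=\sum_{m_{-i}}\sigma(m_i,m_{-i})\big[U_i(m_i',m_{-i},\theta)-U_i(m_i,m_{-i},\theta)\big].$$

The distribution $\sigma$ is a correlated equilibrium at $\theta$ if all these regrets are nonpositive. Every Nash equilibrium is one, so correlated equilibria exist.

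**Definition 1.** Call a profile $m$ *correct at $\theta$* if $g(m)=f(\theta)$ and $\tau(m)=0$. A mechanism

1. **implements $f$ in correlated equilibria** if, at every state, every correlated equilibrium is supported on correct profiles;
2. **Nash implements $f$** if, at every state, a pure Nash equilibrium exists and every pure Nash equilibrium is correct;
3. **uniquely Nash implements $f$** if, at every state, there is exactly one Nash equilibrium in pure or mixed strategies, and it is pure, strict and correct.

Notion 1 is that of BCS. The lower bounds use the demanding benchmark 3, and the upper bound assumes only 2.

Both lower bounds take $A=\prod_iA_i$ with $|A_i|\le n$, so that a state is the payoff table of a game. We only include games with a unique Nash equilibrium that is strict, and $f(\theta)$ is that equilibrium, with zero transfers. The mechanism $M_i=A_i$, $g(a)=a$, $\tau=0$ then uniquely Nash implements $f$. In particular, $f$ is Maskin monotonic.

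BCS also assume that distinct types rank lotteries differently and that no type is completely indifferent. To ensure this, one may append two alternatives that everyone always values at $0$ and $1$. The proofs below hold with or without them.

### 2.3 An Exponential Lower Bound

**Theorem 1.** *Let $I\ge4$ and $n\ge2$. There are a finite environment, with integer valuations between $-1$ and $30$, and an SCF $f$ such that:*

*(i) a mechanism of size $n$ without lotteries or transfers uniquely Nash implements $f$;*

*(ii) every mechanism that implements $f$ in correlated equilibria satisfies $|M_i|^2+|M_j|^2\ge n^{I-3}$ for all $i\ne j$.*

#### 2.3.1 States

Let $A_i=\{0,\dots,n-1\}$ and

$$C=\Big\{k\in A:\ k_1=k_2=0,\ \sum_ik_i\equiv0 \pmod n\Big\},\qquad K=|C|=n^{I-3}.$$

Call a subset of a product set **separated** if no two of its points differ in exactly one coordinate. The set $C$ is separated.

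For each $k\in C$ there is a *simple state* $\theta^k$, with

$$v_i(a,\theta^k)=5\cdot\mathbf 1[a_{-i}\ne k_{-i}]-\mathbf 1[a_i\ne k_i].$$

Here $k_i$ is strictly dominant, so $f(\theta^k)=k$.

For each map $b:C\to\{1,2\}$ there is a *contested state* $\theta^b$, with

$$v_i(a,\theta^b)=\begin{cases}27&\text{if }a_i=1,\\ 26&\text{if }a\in C\text{ and }i=b(a),\\ 30&\text{if }a\in C,\ a_i\ne1\text{ and }i\ne b(a),\\ 0&\text{otherwise.}\end{cases}$$

At $\theta^b$, agent $b(k)$ is the only one who wants to leave the profile $k\in C$. He is the whistle-blower against $k$.

#### 2.3.2 Independent Play on a Separated Set

The next lemma, proved in the Appendix, is where independence distinguishes Nash from correlated equilibrium.

**Lemma 1.** *If a product distribution on a finite product set gives a separated set probability at least $0.9$, then it gives some point of that set probability at least $0.8$.*

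### 2.4 Proof of Theorem 1

We first identify the Nash equilibrium at a contested state. We then take an implementing mechanism and one equilibrium for each simple state. If the mechanism is small, a mixture of these equilibria is a correlated equilibrium at some contested state.

**Claim 1.** *The game $\theta^b$ has the unique Nash equilibrium $(1,\dots,1)$, which is strict.*

*Proof.* A unilateral deviation from $(1,\dots,1)$ leaves $a_1=1$ or $a_2=1$. The resulting profile is outside $C$, so the deviator gets $0$ instead of $27$.

Suppose that in some Nash equilibrium agent $i$ uses an action $\alpha\ne1$. Action $1$ guarantees $27$, so $\Pr[(\alpha,a_{-i})\in C]\ge0.9$. By Lemma 1 there is $k\in C$ with $k_i=\alpha$ and $\Pr[a_{-i}=k_{-i}]\ge0.8$.

Let $j=b(k)$, where possibly $j=i$. Agent $j$ uses the action $k_j=0$ with positive probability. With probability at least $0.8$, all agents other than $i$ and $j$ follow $k$. On this event, $(0,a_{-j})$ either equals $k$ or differs from $k$ only in coordinate $i$, so it pays $j$ either $26$ or $0$. Action $0$ therefore earns at most $0.8\cdot26+0.2\cdot30<27$, a contradiction. ∎

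This proves (i). Now fix a mechanism that implements $f$ in correlated equilibria, and a correlated equilibrium $\sigma^k$ at each $\theta^k$. Let $d=|M_1|^2+|M_2|^2$. Define $q^k\in\mathbb R^d$, for $i\in\{1,2\}$ and $m_i,m_i'\in M_i$, by

$$q^k(i,m_i,m_i')=(-1)^{i-1}\sum_{m_{-i}}\sigma^k(m_i,m_{-i})\Pr\big[g(m_i',m_{-i})\text{ selects }(1,k_{-i})\big].$$

These vectors do not depend on $b$. Put $\varepsilon_k^b=(-1)^{b(k)-1}$.

**Claim 2.** *For all $b,k,m_i,m_i'$,*

$$R_{\theta^b}(\sigma^k;i,m_i,m_i')\le\begin{cases}2\varepsilon^b_k\,q^k(i,m_i,m_i')&\text{if }i\in\{1,2\},\\0&\text{if }i\ge3.\end{cases}$$

*Proof.* Let

$$\Delta_i(a)=\big[v_i(a,\theta^b)-v_i(k,\theta^b)\big]-\big[v_i(a,\theta^k)-v_i(k,\theta^k)\big].$$

Then $\Delta_i(k)=0$. The other alternatives fall into the following cases.

- If $a_{-i}\ne k_{-i}$, the first bracket is at most $4$ and the second is at least $4$. So $\Delta_i(a)\le0$.
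- If $a=(\alpha,k_{-i})$ with $\alpha\notin\{k_i,1\}$, then $\Delta_i(a)\le-25$. The same holds for the two appended alternatives.
- If $a=(1,k_{-i})\ne k$, then $\Delta_i(a)=2$ for $i=b(k)$, and $\Delta_i(a)=-2$ otherwise.

On the support of $\sigma^k$ the alternative is $k$, and transfers enter payoffs in the same way at both states. Hence

$$R_{\theta^b}(\sigma^k;i,m_i,m_i')=R_{\theta^k}(\sigma^k;i,m_i,m_i')+\sum_{m_{-i}}\sigma^k(m_i,m_{-i})\,\mathbb E_{a\sim g(m_i',m_{-i})}\Delta_i(a).$$

The first term is nonpositive, and the cases above bound the second. ∎

**Claim 3.** *For every contested state $\theta^b$, the origin is outside the convex hull of $\{\varepsilon_k^bq^k:k\in C\}$.*

*Proof.* Suppose that $\sum_k\mu_k\varepsilon_k^bq^k=0$ for a probability vector $\mu$. Regrets are linear in the distribution, so by Claim 2, $\sum_k\mu_k\sigma^k$ is a correlated equilibrium at $\theta^b$. It always selects an element of $C$, whereas $f(\theta^b)=(1,\dots,1)\notin C$. ∎

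Every sign pattern equals $\varepsilon^b$ for some $b$. Claim 3 therefore says that the $K$ vectors $q^k$ are linearly independent, so $d\ge K$. To obtain the same bound for every pair of agents, add to $\Theta$ all games obtained by permuting the agents. Part (i) is unaffected. This proves Theorem 1. ∎

Far fewer states are enough for a bound of the same order.

**Corollary 1.** *For all sufficiently large $K=n^{I-3}$, the SCF above has a restriction to at most $2K$ states whose implementation in correlated equilibria requires size at least $\sqrt K/8$.*

*Proof.* Alon, Frankl and Rödl [1985] show that, for large $K$, a $K$-element set has subsets $F_1,\dots,F_K$ with the following property. If $K$ points and $K$ hyperplanes in $\mathbb R^d$ are such that point $k$ lies on the positive side of hyperplane $l$ exactly when $k\in F_l$, then $d\ge K/32$.

Keep the simple states and the contested states with $b^{-1}(1)=F_l$ for some $l$. For each such $b$, Claim 3 and strict separation give a vector $\delta^b$ with $\varepsilon_k^b\langle\delta^b,q^k\rangle>0$ for all $k$. Hence $|M_1|^2+|M_2|^2\ge K/32$. ∎

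**Remark 1.** A report of the state takes $\log_2|\Theta|$ bits. By Corollary 1, messages of $\frac12\log_2|\Theta|-O(1)$ bits can be necessary even when one bit per agent suffices for unique Nash implementation.

### 2.5 Approximate Implementation

The preceding proof uses exactness, and it loses a square root because an agent has a quadratic number of incentive constraints. When $n$ is large, both limitations can be removed.

**Theorem 2.** *Let $I\ge7$, $n\ge2$ and $n\ge2I^2\log_2n$. There are a finite environment and an SCF $f:\Theta\to A$ such that:*

*(i) a mechanism of size $n$ without lotteries or transfers uniquely Nash implements $f$;*

*(ii) every mechanism of size less than $n^{I-6}/16$, whatever its transfers, has a state $\theta$ and a correlated equilibrium at $\theta$ that selects $f(\theta)$ with probability at most $1/2$.*

In the construction, agent 1 is willing to accept exactly one of $n^{I-6}$ *addresses*. The other agents' valuations contain a hint that identifies it. Reading the hint requires raising a number to a very high power, which independent randomization can do by repeated squaring. The correlated equilibria of a small mechanism are governed by polynomials of low degree, and cannot read the hint.

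#### 2.5.1 Valuations

Let $A_1=\{0,1\}$ and $A_i=\{0,\dots,n-1\}$ for $i\ge2$. Put $J=I-5$. The address of a profile is $c=(c_1,\dots,c_J)=(a_6,\dots,a_I)$. We now set

$$C=\Big\{c:\sum_jc_j\equiv0\pmod n\Big\},\quad K=|C|=n^{I-6},\quad \lambda=\lceil\log_2(IK^2)\rceil,\quad D=2^\lambda.$$

The hypothesis gives $\lambda\le2I\log_2n$, and hence $J\lambda+1\le n-1$.

Valuations depend on a constant $\eta>0$ and, affinely, on a vector $z=(z_0,\dots,z_{J+K})$. Number the elements of $C$ from $J+1$ to $J+K$, and write $z_c$ for the coordinate belonging to $c\in C$.

If $a_1=0$, agent 1 **accepts**, and

$$v_1=0,\qquad v_i=\eta\,\mathbf 1[a_i=0]\quad(2\le i\le5),\qquad v_{5+j}=\mathbf 1[c\in C]\quad(1\le j\le J).$$

If $a_1=1$, agent 1 **objects**, and

$$\begin{aligned}
v_1&=z_c\ \text{ if }c\in C,\qquad v_1=1\ \text{ otherwise},\\
v_i&=\mathbf 1[a_i=a_{i+2}],\qquad v_{i+2}=T_{a_{i+2}}-\mathbf 1[a_i=a_{i+2}]&&(i=2,3),\\
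v_{5+j}&=4(c_j+1)z_j-(c_j+1)^2\,\mathbf 1[a_2=j\lambda+1]&&(1\le j\le J),
\end{aligned}$$

where

$$T_1=2z_0,\qquad T_{r+1}=\tfrac12\mathbf 1[a_2=a_3=r]\quad(1\le r\le n-2),\qquad T_0=1-\sum_{r\ge1}T_r.$$

#### 2.5.2 States

For a *scale* $t\in(0,1/4]$ and a vector $w$, define $z(w,t)$ by $z_\nu=w_\nu t^{D^\nu}$. Call $w$ **moderate** if $1/n\le|w_\nu|\le n$ for every $\nu$.

For $k\in C$, define the moderate vector $w^k$ by

$$w^k_0=1,\qquad w^k_j=k_j+1\quad(1\le j\le J),\qquad w^k_k=-1,\qquad w^k_c=1\quad(c\in C\setminus\{k\}).$$

The state $\theta(k,t)$ has parameters $z(w^k,t)$. Its desired alternative is $a^k=(0,0,0,0,0,k)$.

The next lemma, proved in the Appendix, supplies the scales.

**Lemma 2.** *For every positive integer $P$ there is a finite set $\mathcal T\subset(0,1/4]$ with the following property. Given at most $P$ real polynomials in $z$ of degree less than $D$, there is $t\in\mathcal T$ such that, over moderate $w$, the sign of each polynomial at $z(w,t)$ depends only on the signs of the coordinates of $w$.*

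### 2.6 Proof of Theorem 2

Claims 4 and 5 establish uniqueness of Nash equilibrium. Claim 6 finds a scale at which a small mechanism cannot read the hint. A dimension count then produces the undesirable equilibrium.

**Claim 4.** *Let $z_0=t\in(0,1/4]$, and consider the game among agents $2,\dots,5$ when agent 1 objects. In every Nash equilibrium, agent 2 plays each $r\ge1$ with probability $2t^{2^{r-1}}$.*

*Proof.* The vector $T$ is always a probability vector, and so is its expectation $\bar T$. Let $x$ be the strategy of agent $i\in\{2,3\}$. Agent $i+2$ earns $\bar T_r-x_r$ from action $r$.

Agent $i$ only uses actions that agent $i+2$ also uses. So $\bar T_r-x_r$ attains its maximum at every $r$ in the support of $x$. If this maximum were positive, summing over the support would give $1<\sum_r\bar T_r=1$. Thus $\bar T\le x$, which forces $x=\bar T$.

This holds for both $i=2$ and $i=3$. By independence, $x_1=2t$ and $x_{r+1}=x_r^2/2$ for $r\ge1$. ∎

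**Claim 5.** *Fix $k$ and $t$. For all sufficiently small $\eta>0$, the game $\theta(k,t)$ has the unique Nash equilibrium $a^k$, which is strict.*

*Proof.* The profile $a^k$ is a strict equilibrium because $z_k<0$, $\eta>0$, and $C$ is separated.

Consider any equilibrium in which agent 1 accepts with positive probability, so that objecting earns at most $0$. Let $\pi_j=\Pr[c_j=k_j]$ and $\pi=\prod_j\pi_j$. Objecting earns at least $-1/4$ at $k$ and a positive amount at every other address. Hence $\pi>0$.

The addresses that differ from $k$ in exactly one coordinate lie outside $C$. Their total probability is $\pi\sum_j(1-\pi_j)/\pi_j\ge\pi(1-\pi)$. It follows that $\pi(1-\pi)-\pi/4\le0$, or $\pi\ge3/4$. Therefore:

(∗) Conditional on acceptance, agent $5+j$ earns at least $1/2$ more from $k_j$ than from any other action.

Suppose now that equilibria other than $a^k$ exist along a sequence $\eta\to0$. Pass to a subsequence along which they converge, and let $p$ be the limiting probability of an objection.

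If $p=0$, then (∗) eventually applies and makes $k_j$ the unique best reply of agent $5+j$.

If $p>0$, the limiting strategies of agents $2,\dots,5$ form an equilibrium of the game in Claim 4. So $\Pr[a_2=j\lambda+1]\to2t^{D^j}$. Conditional on an objection, agent $5+j$'s payoff from $c_j$ converges to

$$2t^{D^j}\big[(k_j+1)^2-(c_j-k_j)^2\big],$$

which is uniquely maximized at $k_j$. Acceptance either has probability zero or favors $k_j$ by (∗). Again $k_j$ is eventually the unique best reply.

In both cases the address is eventually $k$ with certainty. Agent 1 then strictly prefers to accept, and so agents $2,\dots,5$ strictly prefer $0$. The equilibrium is $a^k$, a contradiction. ∎

For a given mechanism, let $\mathsf F_k(z)$ be the statement that, at valuations $z$, some correlated equilibrium selects $a^k$ with probability at most $1/2$.

**Claim 6.** *There is a finite set $\mathcal T\subset(0,1/4]$, depending only on $I$ and $n$, with the following property. For every $\eta$ and every mechanism of size less than $K$, there is $t\in\mathcal T$ such that, for each $k$ and over moderate $w$, the truth of $\mathsf F_k(z(w,t))$ depends only on the signs of the coordinates of $w$.*

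*Proof.* After adding slack variables, $\mathsf F_k(z)$ states that a linear system $B_k(z)x=e$, $x\ge0$ is feasible. Only the rows for the incentive constraints depend on $z$, and they do so affinely. There are fewer than $IK^2\le D$ such rows. Thus every minor of the augmented matrix $[B_k(z)\ e]$ is a polynomial of degree less than $D$.

The system is feasible exactly when $e$ is a nonnegative combination of some linearly independent columns. By the determinantal test for rank and Cramer's rule, this is decided by the signs of those minors. Their total number, over all $k$, is bounded by some $P$ depending only on $I$ and $n$. Apply Lemma 2. ∎

Set $\Theta=\{\theta(k,t):k\in C,\ t\in\mathcal T\}$. Choose $\eta$ so small that Claim 5 holds at each of these finitely many states. This proves (i).

For (ii), fix a mechanism of size less than $K/16$ and take $t$ from Claim 6. Let $\mathbf 1$ be the all-ones vector. The valuations $z(\mathbf 1,t)$ do not belong to $\Theta$, but with the mechanism they define a finite game. Let $\rho$ be a Nash equilibrium of that game.

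Now vary the coordinates $(w_c)_{c\in C}$. This changes only agent 1's valuations. His expected payoff from each message against $\rho_{-1}$ is an affine function of these coordinates. Let $E\subseteq\mathbb R^C$ be the span of the gradients of these $|M_1|$ functions. Any movement orthogonal to $E$ keeps $\rho$ a Nash equilibrium.

Let $\Pi$ be the orthogonal projection onto $E$, and let $e_k$ denote the coordinate vectors of $\mathbb R^C$. We have

$$\sum_{k\in C}\|\Pi e_k\|^2=\dim E\le|M_1|.$$

So at most $16|M_1|-1\le K-2$ indices satisfy $\|\Pi e_k\|>1/4$. In addition, $\rho$ selects at most one alternative with probability above $1/2$. We can therefore choose $k$ such that $\|\Pi e_k\|\le1/4$ and $\rho$ selects $a^k$ with probability at most $1/2$.

Obtain $w$ from $\mathbf 1$ by subtracting $2(e_k-\Pi e_k)$ from the coordinates indexed by $C$. This movement is orthogonal to $E$, so $\rho$ shows that $\mathsf F_k(z(w,t))$ holds.

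Moreover, $w_k\in[-\frac32,-\frac12]$, and all other coordinates lie in $[\frac12,\frac32]$. Thus $w$ is moderate and has the same signs as $w^k$. By Claim 6, $\mathsf F_k$ holds at the state $\theta(k,t)$, where the desired alternative is $a^k$. This proves Theorem 2. ∎

**Remark 2.** Messages used in a correlated equilibrium survive iterated deletion of strictly dominated strategies. Both lower bounds therefore apply to exact rationalizable implementation by finite mechanisms. Theorem 2 also applies to virtual implementation by finite mechanisms in the sense of Abreu and Matsushima [1992].

### 2.7 Related Literature

The closest work is BCS, which builds on the finite mechanisms of Chen et al. [2022] for mixed Nash implementation. Chen et al. [2021] treat rationalizability. These papers characterize the implementable SCFs, whereas we compare the sizes of the mechanisms that different solution concepts require.

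Reichelstein and Reiter [1988] and Segal [2010] study minimal message spaces for Nash implementation. For the rules they consider, Nash incentives add little to the communication needed with honest agents. Dimension counts, such as the one ending Section 2.6, are standard in that literature. We know of no earlier separation in message size between Nash and correlated equilibrium implementation.

Hart and Mansour [2010] show that *reaching* a Nash equilibrium can require communication exponential in the number of players, while polynomial communication suffices for a correlated equilibrium. Our comparison goes the other way, because the designer must control every equilibrium.

Several of our tools are borrowed. The separating vectors in Corollary 1 are akin to the dual variables for correlated equilibrium in Hart and Schmeidler [1989] and Nau and McCardle [1990]. Claim 4 is a version of the familiar device of computing with equilibrium probabilities, including repeated squaring [Daskalakis, Goldberg and Papadimitriou 2009; Etessami and Yannakakis 2010]. Lemma 2 uses Kronecker substitution. Contrasting repeated squaring with a degree bound is a known method in real complexity theory [Cucker, Shub and Smale 1994].

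## 3 Upper Bound: Mechanism and Proof of Implementation

**Theorem 3.** *Let $I\ge2$ and $n\ge2$. In the environment of Section 2.1, suppose that a mechanism of size $n$ Nash implements $f$. Then a mechanism of size at most $3n^{I+1}$ implements $f$ in correlated equilibria and has a pure Nash equilibrium at every state.*

The bound does not depend on the number of states or types, so agents cannot be asked to report their types. Instead, agent 1 proposes a profile of the given mechanism, and each other agent lodges at most one challenge. Since baseless challenges could deter a good proposal, agent 1 may also pay for an *audit*, which makes them costly. As in BCS, an agent who challenges his own proposal is exposed by another agent.

### 3.1 Test Allocations

Let $S=\prod_iS_i$ be the message space of the given mechanism. Let $h(s)\in X$ be its outcome at $s$, with transfers included.

A **test** of agent $i$ **at** $s$ is a triple $c=(i,s,s_i')$ with $s_i'\in S_i$. Each agent has at most $n^{I+1}$ tests. Let $N$ be the total number of tests.

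Choose $\kappa>0$ smaller than every positive gain from a unilateral pure deviation, over all profiles and states. Let $y(c)$ be $h(s_i',s_{-i})$ with agent $i$'s transfer reduced by $\kappa$. Then

$$\gamma(c,\theta)=u_i(y(c),\theta)-u_i(h(s),\theta)$$

is never zero. Call $c$ **true** at $\theta$ if $\gamma(c,\theta)>0$, and **false** otherwise. A profile $s$ is an equilibrium of the given mechanism exactly when all tests at $s$ are false.

Let $W\ge1$ bound all utility differences among the outcomes $h(s)$ and $y(c)$, for all agents and states. Put

$$\gamma_0=\min\Big\{1,\ \min_{c,\theta}|\gamma(c,\theta)|/I\Big\},$$

and choose $\Lambda>9n^{I+1}W^2/\gamma_0$.

### 3.2 Message Space and Outcome Function

Agent 1 sends one of two kinds of message:

- a **proposal** $(s,c_1)$, where $s\in S$ and $c_1$ is either $\varnothing$ or one of his own tests at $s$;
- an **audit**, which names one of his own tests.

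Each agent $i\ge2$ sends $\varnothing$ or one of his own tests. Agent 2 may instead send a test of agent 1, called an **accusation**, or an **endorsement** of some $s\in S$. No agent has more than $2n^{I+1}+n^I+1\le3n^{I+1}$ messages.

After a proposal of $s$, the designer draws an agent uniformly. The outcome is $y(c)$ if that agent submitted a test $c$ of his own at $s$, and $h(s)$ otherwise.

After an audit, the designer draws one of the $N$ tests $c=(i,s,s_i')$ uniformly. Say that agent 2's accusation is **refuted** if it is the test named in the audit.

- If $i\ge2$, the outcome is $y(c)$ if agent $i$ submitted $c$, and $h(s)$ otherwise.
- If $i=1$, the outcome is $h(s)$ if $c$ is a refuted accusation, and $y(c)$ otherwise.

As in BCS, a mixture of outcomes is identified with the compound lottery and the expected transfers.

### 3.3 Transfer Rule

A proposal of $s$ is **hit** if some agent $i\ge2$ submits a test at $s$, whether his own or an accusation. The transfers $\tau$ are the following.

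1. Agent 1 pays $2W$ for an audit. Agent 2 pays $2W$ if his accusation is refuted.
2. Agent 1 pays $\Lambda$ if his proposal is hit.
3. If the proposal is $(s,c_1)$ and agent 2 makes an accusation $c$ at $s$, then agent 2 receives $1$ if $c_1=c$ and pays $1$ if $c_1=\varnothing$.
4. If agent 2 endorses $s$ and agent 1 does not propose $s$, then agent 2 pays $1$. If in this case agent 1 proposes another profile, he pays $2W$.

### 3.4 Proof of Implementation

Fix a state $\theta$, a correlated equilibrium at $\theta$, and a pure equilibrium $s^*$ of the given mechanism at $\theta$. We first show that audits never occur. We then compare two bounds on the frequency of hits to exclude bad proposals.

**Claim 7.** *Suppose that $(s,c_1)$ is sent with positive probability. If agent 1 has a true test at $s$, then $c_1$ is true. Otherwise $c_1=\varnothing$.*

*Proof.* Relative to $\varnothing$, attaching $c_1$ changes his payoff by exactly $\gamma(c_1,\theta)/I$. ∎

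**Claim 8.** *With probability one:*

*(a) an endorsement of $s$ occurs only with a proposal of $s$;*

*(b) a false test at $s$, submitted by an agent $i\ge2$ as his own, occurs neither with an audit nor with a proposal of $s$;*

*(c) a false accusation at $s$ is not refuted and does not occur with the proposal $(s,\varnothing)$.*

*Proof.* In each case, replacing the message by $\varnothing$ strictly benefits its sender in the excluded events and leaves his payoff unchanged elsewhere on the support. For (c), the fine $2W$ exceeds any effect of a refutation on the outcome, and by Claim 7 a false accusation is never rewarded. ∎

**Claim 9.** *Agent 1 never audits.*

*Proof.* His payoff from an audit naming $c$ is a term independent of $c$, plus

$$-\frac{\gamma(c,\theta)}N\,\mathbf 1[\text{agent 2 makes the accusation }c].$$

Condition on an audit that is sent with positive probability. For the test it names, the displayed term has nonpositive expectation: either the test is true, or Claim 8(c) applies. If some false accusation had positive conditional probability, naming it would make the expectation positive. So no false accusation occurs.

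By Claim 8(a) and (b), there are also no endorsements and no other false tests. In particular, nobody submits a test at $s^*$. Switching to $(s^*,\varnothing)$ then saves $2W$ and loses at most $W$, a contradiction. ∎

**Claim 10.** *Every proposed profile is an equilibrium of the given mechanism at $\theta$, and no proposal is hit.*

*Proof.* Let $\beta$ be the probability that the proposed profile is not an equilibrium, and let $H$ be the probability of a hit. By Claims 7 and 8, proposals of equilibria are never hit. Switching from any proposal to an audit avoids the fine $\Lambda$ at a cost of at most $3W$. Thus

$$H\le3W\beta/\Lambda.$$

Suppose that $\beta>0$. Some proposal $(s,c_1)$, with $s$ not an equilibrium, has probability at least $\beta/(3n^{I+1})$. Choose an agent $i\ge2$ and a message $\hat m_i$ as follows.

- If $c_1\ne\varnothing$, take $i=2$ and let $\hat m_2$ be the accusation $c_1$. By Claim 7, the proposal $(s,\varnothing)$ is never sent.
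- If $c_1=\varnothing$, agent 1 has no true test at $s$. So some agent $i\ge2$ has one. Let $\hat m_i$ be that test.

There are no audits. In either case, always sending $\hat m_i$ earns at least $\gamma_0\beta/(3n^{I+1})$ more than always sending $\varnothing$.

Following the recommendations earns at most $WH$ more than always sending $\varnothing$. Indeed, a message can do better than $\varnothing$ only by hitting the proposal, and then by at most $W$.

A correlated equilibrium deters constant deviations, so

$$\frac{\gamma_0\beta}{3n^{I+1}}\le WH\le\frac{3W^2\beta}{\Lambda}.$$

This contradicts the choice of $\Lambda$. Hence $\beta=H=0$. ∎

By Claims 7–10, every profile in the support has a proposal $(s,\varnothing)$ with $s$ an equilibrium, no hit, and no conflicting endorsement. The outcome is $h(s)=f(\theta)$, and $\tau=0$.

Finally, let agent 1 propose $(s^*,\varnothing)$, let agent 2 endorse $s^*$, and let everyone else send $\varnothing$. An audit or a proposal of another profile costs agent 1 a payment of $2W$ and gains him at most $W$. Submitting any test at $s^*$ hurts its sender. All other deviations leave payoffs unchanged. This profile is therefore a pure Nash equilibrium, which proves Theorem 3. ∎

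### 3.5 Comparison of the Bounds

Among $I$-agent SCFs that are uniquely Nash implementable with size $n$, let $\mathsf C(I,n)$ be the worst case of the smallest size needed for implementation in correlated equilibria. For $I\ge4$ and $n\ge2$, Theorems 1 and 3 give

$$\tfrac{I-3}2\log_2n-\tfrac12\ \le\ \log_2\mathsf C(I,n)\ \le\ (I+1)\log_2n+\log_23.$$

Under the hypotheses of Theorem 2, the left side can be replaced by $(I-6)\log_2n-4$. The same bounds hold if unique Nash implementation is replaced by Nash implementation.

Some questions remain open. For fixed $n$, the leading coefficient of $I\log_2n$ is only located between $1/2$ and $1$. Theorem 2, unlike Theorem 1, uses extremely small payoff differences, and we do not know whether these are necessary. Finally, our bounds establish no gap for five or fewer agents, which includes the bilateral trade example of BCS.

## 4 Appendix

**Proof of Lemma 1.** Let $B$ be the separated set. For any set $G$ of coordinates, fixing the coordinates outside $G$ gives a section of $B$ that is again separated. By independence and averaging, some such section has probability at least $0.9$.

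For $G=\{j\}$, a section has at most one point. So coordinate $j$ takes some value $k_j$ with probability $1-\epsilon_j$, where $\epsilon_j\le0.1$.

Suppose that $\sum_j\epsilon_j>0.2$. Adding coordinates one at a time, choose $G$ with $0.2<\sum_{j\in G}\epsilon_j\le0.3$. On these coordinates, the point $k_G$ has probability at least $0.7$. The points that differ from $k_G$ in exactly one coordinate have total probability

$$\sum_{j\in G}\epsilon_j\prod_{l\in G\setminus\{j\}}(1-\epsilon_l)>0.2\cdot0.7>0.1.$$

A separated set omits either $k_G$ or all of these points. Thus every section on $G$ has probability below $0.9$, a contradiction.

Hence $k$ has probability at least $1-\sum_j\epsilon_j\ge0.8$, and it must belong to $B$. ∎

**Proof of Lemma 2.** Each polynomial has at most $Q=D^{J+K+1}$ monomials. Under the substitution $z=z(w,t)$, the monomial $z^\alpha$ becomes $w^\alpha t^{e(\alpha)}$, where $e(\alpha)=\sum_\nu\alpha_\nu D^\nu$. Every $\alpha_\nu$ is less than $D$, so distinct monomials have distinct integer exponents. For moderate $w$ we have $n^{-D}\le|w^\alpha|\le n^D$.

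Put $L=Qn^{2D}$ and

$$\mathcal T=\{L^{-3s}:s=1,\dots,PQ^2+1\}.$$

Take two distinct monomials of one polynomial, with nonzero coefficients $\xi_\alpha$ and $\xi_{\alpha'}$. Between any two elements of $\mathcal T$, the ratio

$$\frac{|\xi_\alpha|\,t^{e(\alpha)}}{|\xi_{\alpha'}|\,t^{e(\alpha')}}$$

changes by a factor of at least $L^3$. It therefore lies in $[1/L,L]$ for at most one $t\in\mathcal T$. There are at most $PQ^2$ such pairs, so at some $t\in\mathcal T$ no ratio lies in this interval.

At that $t$, each nonzero polynomial has a monomial $\alpha$, independent of $w$, for which $|\xi_\alpha|t^{e(\alpha)}$ exceeds the corresponding quantity for every other monomial by a factor greater than $L$. For moderate $w$, its term exceeds every other term in absolute value by a factor greater than $Q$. The polynomial therefore has the sign of $\xi_\alpha w^\alpha$, which depends only on the signs of the coordinates of $w$. ∎
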